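\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Xbf}{\mathbf{X}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dettwo}{\mathrm{det}_2}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hs}[1]{\|#1\|_{\HS}}
\newcommand{\DR}{D^{\gamma}_{\mathrm{R},r}}

\title{A short proof of the Hilbert--Schmidt continuity of regularized\\
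Kullback--Leibler and R\'enyi divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives an elementary proof of Minh's theorem that the Alpha Log-Determinant
(Log-Det) divergences are locally Lipschitz in the Hilbert--Schmidt norm. The proof
differentiates the divergence once along a line segment. The resolvent identity then cancels
the singular normalizing factor, and the Cauchy--Schwarz inequality bounds what remains.
The resulting inequality holds for all orders, has the optimal constant for positive operators,
and requires no perturbation theory for eigenvalues. We also deduce Minh's dimension-independent
sample complexities for (i) Gaussian measures on a reproducing kernel Hilbert space (RKHS) and
(ii) Gaussian processes, with equal or smaller constants. As the regularization parameter
$\gamma$ tends to zero, all of our constants are $O(\gamma^{-2})$, whereas the original ones
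grow as fast as $\gamma^{-6}$.
\end{abstract}

\section{Introduction}

The Kullback--Leibler (KL) and R\'enyi divergences between centered Gaussian densities on
$\R^n$ are, up to a factor $1/2$, the Alpha Log-Det divergences of \citet{CM12} between their
covariance matrices. When the covariances are estimated from data, one needs to know how much
these divergences change under a perturbation, preferably through a bound that does not involve
$n$.

{\bf Infinite-dimensional setting}. A covariance operator on an infinite-dimensional Hilbert
space has no bounded inverse, so it is first shifted by $\gamma I$ with $\gamma>0$. The Log-Det
divergences between shifted operators were constructed by \citet{Minh17,Minh20}, and the
associated regularized KL and R\'enyi divergences by \citet{Minh21}. The main theorem of
\citet[Section 4]{Minh22} is a set of explicit continuity bounds for these divergences in the
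Hilbert--Schmidt norm. Its proof matches the eigenvalues of two operators by a theorem of
\citet{Kato87} and compares the matched eigenvalues through a series of scalar inequalities.
It then controls operator square roots by an inequality of \citet{KK87}. The two KL endpoints
are treated separately.

{\bf RKHS and Gaussian process settings}. Empirical averages concentrate in a Hilbert norm at a
rate free of the dimension. \citet[Sections 5--8]{Minh22} combines this fact with the continuity
theorem to estimate divergences between RKHS Gaussian measures and between Gaussian processes.
For the R\'enyi divergences between processes, the argument uses block operators on the direct
sum of two RKHSs.

{\bf Contributions of current work}.
\begin{enumerate}
\item We prove the continuity theorem from a single derivative formula,
Eq.~\eqref{eq:derivative}. One inequality, Theorem~\ref{thm:main}, replaces the four theorems of
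\citet[Section 4]{Minh22}. The whole proof is in Appendix~\ref{app:main}. It also avoids a gap
in the original argument (Remark~\ref{rem:gap}).
\item We recover the sample complexities in both settings, under the original hypotheses and
with no loss in the constants. For Gaussian processes, the block operators are replaced by one
scalar kernel, the mixture $(1-r)K^1+rK^2$ of the two covariance functions.
\end{enumerate}
No result of \citet{Minh22} is used. Beyond textbook facts, the only input is the concentration
inequality in Proposition~\ref{prop:Pinelis}, which is needed for the second item alone.

{\bf Other prior and related work}. The tools below are classical. For matrices, gradients of
Log-Det divergences are well known from the computation of matrix means \citep{CM12,Sra12}.
Integrating a derivative along a segment is a standard route to Lipschitz bounds for traces, see
e.g. \citet{Dragomir17}, and finite-rank approximation is standard for infinite determinants
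\citep{Simon77}. Our observation is that the matrix gradient, once factored, already carries the
full dimension-free theorem. The comparison of a Gram matrix with an integral operator inside the
RKHS follows \citet{SZ07} and \citet{RBD10}; see \citet{FB21} for its use with Fredholm
determinants. The regularized KL divergence in RKHS has since been applied to two-sample testing
by \citet{SP25}. Resolvent identities are also used by \citet{CKB24} in the analysis of a
different kernel KL divergence, of von Neumann type. We know of no earlier proof of the
continuity theorem for all orders other than that of \citet{Minh22}.

\section{Finite-dimensional setting}

Fix $\gamma>0$. For a self-adjoint $A$, we write $A+\gamma I>0$ if $A+\gamma I\ge cI$ for some
$c>0$, and we then put
\[
R_A=(A+\gamma I)^{-1}.
\]
We index the divergences by the R\'enyi order $r=(1+\alpha)/2\in[0,1]$ and abbreviate
\[
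d_r(A,B)=d^{\,2r-1}_{\mathrm{logdet}}[(A+\gamma I),(B+\gamma I)].
\]
Let $A,B$ be symmetric matrices with $A+\gamma I>0$ and $B+\gamma I>0$, and let $C=(1-r)A+rB$.
For $0<r<1$, the divergence of \citet{CM12} is
\begin{equation}\label{eq:matrix}
d_r(A,B)=\frac{\log\det(C+\gamma I)-(1-r)\log\det(A+\gamma I)-r\log\det(B+\gamma I)}{r(1-r)}.
\end{equation}
It extends continuously to $r=0,1$, with
\begin{equation}\label{eq:matrixKL}
d_1(A,B)=d_0(B,A)=\tr[R_B(A-B)]-\log\det(A+\gamma I)+\log\det(B+\gamma I).
\end{equation}

\section{Infinite-dimensional generalization}

All Hilbert spaces are real and separable, of finite or infinite dimension unless specified.
The operator norm is $\|\cdot\|$ and the Hilbert--Schmidt norm is $\hs{\cdot}$. An operator is
positive if it is self-adjoint and $A\ge0$. Let $\Omega$ be the set of self-adjoint
Hilbert--Schmidt operators $X$ on $\Hc$ with $I+X>0$. For $0\le\beta\le1$ and $x>-1$, put
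\[
f_\beta(x)=\int_0^x\frac{s\,ds}{(1+s)(1+\beta s)}=x^2h_\beta(x),\qquad
h_\beta(x)=\int_0^1\frac{t\,dt}{(1+tx)(1+\beta tx)}.
\]
The function $h_\beta$ is positive and continuous, with $h_\beta(0)=1/2$. Hence
\begin{equation}\label{eq:F}
F_\beta(X)=\tr f_\beta(X)=\la X,h_\beta(X)X\ra_{\HS},\qquad X\in\Omega,
\end{equation}
is finite and nonnegative. Integration gives
$\beta(1-\beta)f_\beta(x)=\log(1+\beta x)-\beta\log(1+x)$, as well as $f_0(x)=x-\log(1+x)$ and
$f_1(x)=\log(1+x)-\frac{x}{1+x}$. Summing over the eigenvalues of $X$, we obtain
\begin{gather*}
F_\beta(X)=\frac{\log\det[\beta(I+X)^{1-\beta}+(1-\beta)(I+X)^{-\beta}]}{\beta(1-\beta)},
\qquad 0<\beta<1,\\
F_0(X)=-\log\dettwo(I+X),\qquad F_1(X)=-\log\dettwo[(I+X)^{-1}].
\end{gather*}
Here $\det$ is the Fredholm determinant and $\dettwo(I+X)=\det[(I+X)e^{-X}]$ is the
Hilbert--Carleman determinant. These are the expressions through which \citet{Minh20,Minh22}
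defines the divergences when both arguments have the same shift $\gamma$.

\begin{definition}[\textbf{Log-Det and regularized R\'enyi divergences}]\label{def:d}
Let $0\le r\le1$. For self-adjoint Hilbert--Schmidt operators $A,B$ with $A+\gamma I>0$ and
$B+\gamma I>0$,
\begin{equation}\label{eq:d}
d_r(A,B)=F_{1-r}(\Lambda),\qquad \Lambda=R_B^{1/2}(A-B)R_B^{1/2}\in\Omega.
\end{equation}
For $\mu_1,\mu_2\in\Hc$ and positive trace class operators $C_1,C_2$,
\[
\DR[\Nc(\mu_1,C_1)\,\|\,\Nc(\mu_2,C_2)]
=\tfrac12\big\la\mu_1-\mu_2,\;R_{(1-r)C_1+rC_2}(\mu_1-\mu_2)\big\ra+\tfrac12d_r(C_1,C_2).
\]
The order $r=1$ is the regularized KL divergence. We call the inner product the {\it mean term}.
\end{definition}

For matrices, Eq.~\eqref{eq:d} agrees with Eqs.~\eqref{eq:matrix} and \eqref{eq:matrixKL},
because $I+\Lambda=R_B^{1/2}(A+\gamma I)R_B^{1/2}$ and
$I+(1-r)\Lambda=R_B^{1/2}(C+\gamma I)R_B^{1/2}$.

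The sample complexities will be expressed through
\[
\varepsilon_m(\delta)=\frac{2\log(2/\delta)}{m}+\sqrt{\frac{2\log(2/\delta)}{m}},
\qquad 0<\delta<1.
\]

\begin{proposition}[\citealp{Pinelis94,SZ07}]\label{prop:Pinelis}
Let $\xi_1,\dots,\xi_m$ be independent copies of a random vector $\xi$ in a Hilbert space, with
$\|\xi\|\le M$ almost surely. Then
$\|\frac1m\sum_{j}\xi_j-\bE\xi\|\le M\varepsilon_m(\delta)$ with probability at least $1-\delta$.
\end{proposition}

\section{Continuity and finite-rank approximations}

The following is the main result.

\begin{theorem}[\textbf{Hilbert--Schmidt continuity}]\label{thm:main}
Let $0\le r\le1$ and $c,c'>0$. Let $A,B,A',B'$ be self-adjoint Hilbert--Schmidt operators such
that $A+\gamma I,\,B+\gamma I\ge cI$ and $A'+\gamma I,\,B'+\gamma I\ge c'I$. Then
\begin{equation}\label{eq:main}
\begin{split}
|d_r(A,B)-d_r(A',B')|&\le\big(\hs{A-A'}+\hs{B-B'}\big)\\
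&\quad\times\int_0^1\frac{(1-t)\hs{A-B}+t\hs{A'-B'}}{[(1-t)c+tc']^2}\,dt.
\end{split}
\end{equation}
\end{theorem}

Particular choices of the four operators give the bounds in the form in which they are applied.

\begin{corollary}\label{cor:main}
Let $0\le r\le1$ and $0\le\beta\le1$.
\begin{enumerate}
\item[(i)] For positive Hilbert--Schmidt operators $A,B,A',B'$,
\begin{equation}\label{eq:positive}
|d_r(A,B)-d_r(A',B')|\le\frac{\hs{A-B}+\hs{A'-B'}}{2\gamma^2}\big(\hs{A-A'}+\hs{B-B'}\big).
\end{equation}
In particular, $d_r(A,B)\le\hs{A-B}^2/(2\gamma^2)$, $\;F_\beta(A)\le\frac12\hs{A}^2$, and
\[
|F_\beta(A)-F_\beta(A')|\le\tfrac12\big(\hs{A}+\hs{A'}\big)\hs{A-A'}.
\]
\item[(ii)] For all $A,B$ as in Definition~\ref{def:d},
\[
0\le d_r(A,B)\le\|R_A\|\,\|R_B\|\,\hs{A-B}^2.
\]
In particular, $0\le F_\beta(X)\le\|(I+X)^{-1}\|\,\hs{X}^2$ for $X\in\Omega$.
\item[(iii)] If $\dim\Hc=\infty$, then for $X,Y\in\Omega$,
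\[
|F_\beta(X)-F_\beta(Y)|\le\|(I+X)^{-1}\|\,\|(I+Y)^{-1}\|\max\{\hs{X},\hs{Y}\}\,\hs{X-Y}.
\]
\end{enumerate}
\end{corollary}

The constant $1/(2\gamma^2)$ in Eq.~\eqref{eq:positive} is optimal for every $r$. Indeed, for a
rank-one orthogonal projection $P$,
\begin{equation}\label{eq:sharp}
d_r(sP,0)=f_{1-r}(s/\gamma)\sim\frac{s^2}{2\gamma^2}\qquad\text{as } s\to0^+.
\end{equation}

{\bf Comparison with previous work}. \citet[Section 4]{Minh22} states four theorems, under the
standing assumption $\dim\Hc=\infty$. The first consists of the bounds on $F_\beta$ above, with
the maximum in (iii) replaced by the larger quantity $\hs{X}+\hs{Y}+\hs{X}\hs{Y}$. The second, on
the Hilbert--Carleman determinant, is the case $\beta=0,1$. The third, read with the correction in
Remark~\ref{rem:gap}, is
\begin{equation}\label{eq:third}
d_r(A,B)\le(\gamma+\|B\|)\,\|R_A\|\,\|R_B\|^2\,\hs{A-B}^2.
\end{equation}
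It follows from (ii), since $(\gamma+\|B\|)\|R_B\|\ge1$. The fourth, the approximation theorem,
bounds the left side of Eq.~\eqref{eq:positive} by an expression that is at least
\[
\gamma^{-2}\big(\hs{A}+\hs{B}+\hs{A'}+\hs{B'}\big)\big(\hs{A-A'}+\hs{B-B'}\big),
\]
and hence at least twice our bound.

\begin{remark}\label{rem:gap}
Two points in the July 2022 version of \citet{Minh22} need correction. First,
Eq.~\eqref{eq:third} is printed with $\|R_B\|$ in place of $\|R_B\|^2$, the square being lost in
the last line of the proof. Its special case for positive operators accordingly lacks a factor
$1/\gamma$. By Eq.~\eqref{eq:sharp}, both printed forms fail for $\gamma<1/2$. Second, the
original proof relies on the inequality
$|f_\beta(x)-f_\beta(y)|\le|\frac{x^2}{1+x}-\frac{y^2}{1+y}|$ for $x,y>-1$, which is verified
there only for $x,y$ of the same sign. At $x=1$, $y=-1/2$ its right side is zero, while
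$f_0(1)-f_0(-1/2)=\frac32-2\log2>0$. Corollary~\ref{cor:main} shows that the conclusions drawn
from this inequality are nevertheless true.
\end{remark}

\section{Regularized divergences in RKHS}

Let $K$ be a continuous positive definite kernel on a complete separable metric space $\Xc$, with
$\sup_xK(x,x)\le\kappa^2$. Let $\Hc_K$ be its RKHS and $K_x=K(x,\cdot)$. For Borel probability
measures $\rho_1,\rho_2$ on $\Xc$, define
\[
\mu_i=\int K_x\,d\rho_i(x),\qquad L_i=\int K_x\otimes K_x\,d\rho_i(x),\qquad
C_i=L_i-\mu_i\otimes\mu_i,
\]
where $(u\otimes v)h=\la v,h\ra u$. Let $\hat\mu_i,\hat L_i,\hat C_i$ be the same objects for the
empirical measure of $m_i$ independent draws from $\rho_i$.

\begin{theorem}[\textbf{Estimation in RKHS}]\label{thm:RKHS}
Let $0\le r\le1$, $0<\delta<1$, and
$\varepsilon=\varepsilon_{m_1}(\delta/4)+\varepsilon_{m_2}(\delta/4)$. With probability at least
$1-\delta$,
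\begin{gather*}
|d_r(\hat C_1,\hat C_2)-d_r(C_1,C_2)|\le\frac{6\kappa^4}{\gamma^2}\,\varepsilon,\\
\Big|\DR[\Nc(\hat\mu_1,\hat C_1)\|\Nc(\hat\mu_2,\hat C_2)]
-\DR[\Nc(\mu_1,C_1)\|\Nc(\mu_2,C_2)]\Big|
\le\Big(\frac{2\kappa^2}{\gamma}+\frac{9\kappa^4}{\gamma^2}\Big)\varepsilon.
\end{gather*}
\end{theorem}

The corresponding coefficients in \citet[Sections 5.1 and 6]{Minh22} are at least
$24\kappa^4/\gamma^2$ and $2\kappa^2/\gamma+12\kappa^4/\gamma^2$, respectively. Those attached to
the second sample are of order $\gamma^{-6}$ as $\gamma\to0$.

\section{Regularized divergences for Gaussian processes}

Let $\nu$ be a Borel probability measure on a $\sigma$-compact metric space $T$. For $i=1,2$,
consider a Gaussian process on $T$ with bounded measurable mean $\mu^i$ and continuous covariance
function $K^i$. Assume that
\[
\sup_{x}K^i(x,x)\le\kappa_i^2,\qquad \sup_x|\mu^1(x)-\mu^2(x)|\le b.
\]
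For a kernel $K$, let $C_K$ be its integral operator on $\Lc^2(T,\nu)$. For
$\Xbf=(x_j)_{j=1}^m\in T^m$, let $\hat C_K=\frac1m(K(x_j,x_k))_{j,k=1}^m$ and
$\hat\mu^i=m^{-1/2}(\mu^i(x_j))_{j=1}^m$. The divergence between the processes and its
$m$-dimensional version are
\[
D=\DR[\Nc(\mu^1,C_{K^1})\,\|\,\Nc(\mu^2,C_{K^2})],\qquad
\hat D=\DR[\Nc(\hat\mu^1,\hat C_{K^1})\,\|\,\Nc(\hat\mu^2,\hat C_{K^2})].
\]
We take $0<r\le1$, since the order $r=0$ is the order $r=1$ with the processes exchanged.

\subsection{Estimation from finite covariance matrices}

Put $\bar\kappa^2=(1-r)\kappa_1^2+r\kappa_2^2$, $\;\theta=\min\{\bar\kappa^2/\gamma,\,1/4\}$, and
\[
\Gamma_r=\frac{\kappa_1^4}{r}+\frac{\kappa_2^4}{1-r}+\frac{\bar\kappa^4}{r(1-r)}\quad(0<r<1),
\qquad
\Gamma_1=\kappa_1^4+\kappa_2^4+(2+\theta)\kappa_1^2\kappa_2^2.
\]

\begin{theorem}[\textbf{Estimation from finite-dimensional marginals}]\label{thm:GP}
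Let $x_1,\dots,x_m$ be independent draws from $\nu$, and let $0<\delta<1$. For centered processes,
with probability at least $1-\delta$,
\[
|\hat D-D|\le\frac{\Gamma_r}{2\gamma^2}\,\varepsilon_m(\delta/3).
\]
For general means, with probability at least $1-\delta$,
\[
|\hat D-D|\le\Big[\frac{\Gamma_r}{2\gamma^2}
+\frac{b^2}{2\gamma}\Big(1+(2+\theta)\frac{\bar\kappa^2}{\gamma}\Big)\Big]\varepsilon_m(\delta/5).
\]
\end{theorem}

The bounds of \citet[Sections 7.1 and 8]{Minh22} follow on enlarging $\theta$ to
$\bar\kappa^2/\gamma$, taking $b=\|\mu^1\|_\infty+\|\mu^2\|_\infty$, and, for general means,
enlarging the logarithmic factors.

\subsection{Estimation from finite samples}

Suppose that the processes are centered and that $N$ independent paths of each are observed at the
points $\Xbf$. This gives vectors $z^i_1,\dots,z^i_N\in\R^m$. Put
\[
\tilde C_i=\frac{1}{mN}\sum_{k=1}^Nz^i_k\otimes z^i_k,\qquad
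\tilde D=\tfrac12d_r(\tilde C_1,\tilde C_2),\qquad \sigma=\kappa_1^2+\kappa_2^2.
\]

\begin{theorem}[\textbf{Estimation from sample paths}]\label{thm:paths}
Let $0<\delta<1$. For fixed $\Xbf$, with probability at least $1-\delta$,
\[
|\tilde D-\hat D|\le\frac{2\sigma^2}{\gamma^2\sqrt N\delta^2}.
\]
If $\Xbf$ is drawn from $\nu^m$ independently of the paths, then with probability at least
$1-\delta$,
\[
|\tilde D-D|\le\frac{8\sigma^2}{\gamma^2\sqrt N\delta^2}
+\frac{\Gamma_r}{2\gamma^2}\,\varepsilon_m(\delta/6).
\]
\end{theorem}

In \citet[Section 7.2]{Minh22}, where $r=1$, the factors in place of $2$ and $8$ are at least
$16\sqrt3$ and $64\sqrt3$, and they grow as $\gamma\to0$.

\section{Conclusion}

We have shown that
\begin{enumerate}
\item the Hilbert--Schmidt continuity of the Alpha Log-Det divergences follows from their matrix
derivative and the resolvent identity;
\item the resulting inequality gives the known sample complexities in the RKHS and Gaussian
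process settings, with constants of order $\gamma^{-2}$.
\end{enumerate}
Optimality is claimed only for the constant in Eq.~\eqref{eq:positive}, not for the statistical
bounds.

\appendix

\section{Proofs of main results}

\subsection{Proofs for the continuity theorem}\label{app:main}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
(i) Let $\dim\Hc<\infty$. By continuity in $r$, we may assume $0<r<1$. Put
\[
A_t=(1-t)A+tA',\qquad B_t=(1-t)B+tB',\qquad C_t=(1-r)A_t+rB_t.
\]
The resolvent identity $R_X-R_Y=R_X(Y-X)R_Y$ gives
\[
R_{C_t}-R_{A_t}=r\,R_{C_t}(A_t-B_t)R_{A_t},\qquad
R_{C_t}-R_{B_t}=-(1-r)\,R_{C_t}(A_t-B_t)R_{B_t}.
\]
Differentiating Eq.~\eqref{eq:matrix} by the rule
$\frac{d}{dt}\log\det M_t=\tr(M_t^{-1}\dot M_t)$, we therefore obtain
\begin{align}
\frac{d}{dt}d_r(A_t,B_t)
&=\frac1r\tr[(R_{C_t}-R_{A_t})(A'-A)]+\frac1{1-r}\tr[(R_{C_t}-R_{B_t})(B'-B)]\nonumber\\
&=\tr\Big[R_{C_t}(A_t-B_t)\big(R_{A_t}(A'-A)-R_{B_t}(B'-B)\big)\Big].\label{eq:derivative}
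\end{align}
Each of the three resolvents has norm at most $[(1-t)c+tc']^{-1}$. Moreover,
$\hs{A_t-B_t}\le(1-t)\hs{A-B}+t\hs{A'-B'}$. Applying $|\tr(XY)|\le\hs{X}\hs{Y}$ to
Eq.~\eqref{eq:derivative} and integrating over $[0,1]$ gives Eq.~\eqref{eq:main}.

(ii) Let $\dim\Hc=\infty$, so that $c,c'\le\gamma$ by compactness. Let $P_n$ be the projection
onto the span of the first $n$ vectors of an orthonormal basis. The compressions $A_n=P_nAP_n$,
and likewise $B_n,A_n',B_n'$, satisfy the same hypotheses and converge to $A,B,A',B'$ in
$\hs{\cdot}$. The operator $\Lambda_n$ attached to $(A_n,B_n)$ by Eq.~\eqref{eq:d} vanishes on
$\ker P_n$. Thus $d_r(A_n,B_n)$ is the matrix divergence on the range of $P_n$, and Part (i)
applies to the compressions.

To pass to the limit, recall that for continuous $\varphi$ the map $X\mapsto\varphi(X)$ is norm
continuous on self-adjoint operators with spectra in a fixed compact interval (approximate
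$\varphi$ uniformly by polynomials). Hence $R_{B_n}^{1/2}\to R_B^{1/2}$ in norm, so
$\Lambda_n\to\Lambda$ in $\hs{\cdot}$, and so $h_{1-r}(\Lambda_n)\to h_{1-r}(\Lambda)$ in norm.
By Eq.~\eqref{eq:F}, $d_r(A_n,B_n)\to d_r(A,B)$. The same holds for $(A',B')$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:main}}]
We use three facts: $d_r(B,B)=0$; $\;F_\beta(X)=d_{1-\beta}(X,0)$ when $\gamma=1$; and
$\int_0^1[(1-t)c+tc']^{-2}dt=1/(cc')$.

(i) Take $c=c'=\gamma$ in Eq.~\eqref{eq:main}. The bound on $d_r(A,B)$ is the case $A'=B'=B$.
The bounds on $F_\beta$ come from $\gamma=1$ and $B=B'=0$.

(ii) If $\|R_A\|\ge\|R_B\|$, take $A'=B'=B$, $c=1/\|R_A\|$ and $c'=1/\|R_B\|$. Otherwise take
$A'=B'=A$, $c=1/\|R_B\|$ and $c'=1/\|R_A\|$.

(iii) Take $\gamma=1$ and the pairs $(X,0)$ and $(Y,0)$, with $c=1/\|(I+X)^{-1}\|$ and
$c'=1/\|(I+Y)^{-1}\|$. The hypotheses hold because $c,c'\le1$ in infinite dimension.
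\end{proof}

\subsection{Proofs for the RKHS setting}

One identity handles all the quadratic terms below. Let $L,L'$ be bounded positive operators on
$\Hc$, let $u,u'\in\Hc$, and put $w=R_Lu$, $w'=R_{L'}u'$. Since
$\la u,w'\ra-\la u',w\ra=\la w,(L-L')w'\ra$,
\begin{equation}\label{eq:quadratic}
\la u,R_Lu\ra-\la u',R_{L'}u'\ra=\la u-u',w+w'\ra-\la w,(L-L')w'\ra.
\end{equation}
The same computation applies when $u,u'$ are Hilbert--Schmidt operators into $\Hc$, with the
Hilbert--Schmidt inner product.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:RKHS}}]
Let $e_i=\varepsilon_{m_i}(\delta/4)$. By four applications of Proposition~\ref{prop:Pinelis},
with probability at least $1-\delta$,
\[
\|\hat\mu_i-\mu_i\|\le\kappa e_i,\qquad \hs{\hat L_i-L_i}\le\kappa^2e_i,\qquad i=1,2.
\]
As $\|\mu_i\|,\|\hat\mu_i\|\le\kappa$, this implies $\hs{\hat C_i-C_i}\le3\kappa^2e_i$. The
operators $C_i,\hat C_i$ are positive with trace at most $\kappa^2$, so their Hilbert--Schmidt
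norms are at most $\kappa^2$. By Eq.~\eqref{eq:positive}, the error in $d_r$ is at most
$\frac{4\kappa^2}{2\gamma^2}\cdot3\kappa^2\varepsilon$, which is the first claim.

For the mean term, apply Eq.~\eqref{eq:quadratic} to $u=\mu_1-\mu_2$, $L=(1-r)C_1+rC_2$ and their
empirical versions $u',L'$. Here $\|u-u'\|\le\kappa\varepsilon$,
$\|L-L'\|\le3\kappa^2\varepsilon$ and $\|w\|,\|w'\|\le2\kappa/\gamma$. The error in the mean term
is thus at most $(4\kappa^2/\gamma+12\kappa^4/\gamma^2)\varepsilon$. Adding the two errors and
halving gives the second claim.
\end{proof}

\subsection{Proofs for the Gaussian process setting}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:GP}}]
Let $\varepsilon=\varepsilon_m(\delta/k)$, where $k=3$ in the centered case and $k=5$ in general.
We will apply Proposition~\ref{prop:Pinelis} to $k$ empirical averages, and we work on the event,
of probability at least $1-\delta$, on which all $k$ conclusions hold.

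(i) {\it Two estimates for a single kernel}. Let $K$ be a continuous positive definite kernel on
$T$ with $K(x,x)\le\kappa^2$. Let $S:\Hc_K\to\Lc^2(T,\nu)$ send a function to its class, and let
$\hat Sh=m^{-1/2}(h(x_j))_{j=1}^m$. By the reproducing property, $SS^*=C_K$ and
$\hat S\hat S^*=\hat C_K$, while
\[
L=S^*S=\int K_x\otimes K_x\,d\nu(x),\qquad
\hat L=\hat S^*\hat S=\frac1m\sum_jK_{x_j}\otimes K_{x_j}.
\]
Thus $\hs{L},\hs{\hat L}\le\kappa^2$, and concentration gives
$\hs{\hat L-L}\le\kappa^2\varepsilon$. For $0\le s\le1$, the number
$d_s(X,0)=\tr f_{1-s}(X/\gamma)$ depends only on the nonzero eigenvalues of $X$. These are the same
for $SS^*$ and $S^*S$, and likewise for $\hat S$. Applying Eq.~\eqref{eq:positive} to
$(\hat L,0)$ and $(L,0)$ therefore gives
\begin{equation}\label{eq:spectral}
|d_s(\hat C_K,0)-d_s(C_K,0)|\le\kappa^4\varepsilon/\gamma^2.
\end{equation}

Next, let $g$ be a measurable map from $T$ to a Hilbert space $\Ec$, with $\|g(x)\|\le a$. For
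$e\in\Ec$, define $Ve=\la e,g(\cdot)\ra\in\Lc^2(T,\nu)$ and
$\hat Ve=m^{-1/2}(\la e,g(x_j)\ra)_{j=1}^m$. Then $\hs{V},\hs{\hat V}\le a$. Since
$C_KR_{C_K}=SR_LS^*$,
\[
Q:=\tr[VV^*C_KR_{C_K}]=\la u,R_Lu\ra_{\HS},\qquad u=S^*V=\int K_x\otimes g(x)\,d\nu(x).
\]
The same formula with hats defines $\hat Q$, and $\hat u$ is the empirical average of
$K_x\otimes g(x)$. Concentration gives $\hs{\hat u-u}\le\kappa a\varepsilon$. We have
$\hs{u}\le\kappa a$ and $\|R_LS^*\|^2=\|R_LLR_L\|\le1/(4\gamma)$, and likewise with hats. Hence
both $\hs{R_Lu}$ and $\hs{R_{\hat L}\hat u}$ are at most
$\min\{\kappa a/\gamma,\;a/(2\sqrt\gamma)\}$. By Eq.~\eqref{eq:quadratic},
\begin{equation}\label{eq:Q}
|\hat Q-Q|\le\frac{a^2\kappa^2}{\gamma}
\Big(2+\min\Big\{\frac{\kappa^2}{\gamma},\frac14\Big\}\Big)\varepsilon.
\end{equation}

(ii) {\it The covariance term}. For positive Hilbert--Schmidt operators $A,B$,
\begin{align}
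r(1-r)\,d_r(A,B)&=(1-r)\,d_1(A,0)+r\,d_1(B,0)-d_1\big((1-r)A+rB,\,0\big),\label{eq:Jensen}\\
d_1(A,B)&=d_1(A,0)+d_0(B,0)-\gamma^{-1}\tr[ABR_B].\label{eq:threeterm}
\end{align}
For matrices these follow from Eqs.~\eqref{eq:matrix} and \eqref{eq:matrixKL}: the traces cancel
in the first, and the second uses $\gamma R_B=I-BR_B$. They extend to operators by compression, as
in the proof of Theorem~\ref{thm:main}. Decompositions of this form are also used by
\citet[Section 7.1]{Minh22}.

Let $\bar K=(1-r)K^1+rK^2$. This is a positive definite kernel with $\bar K(x,x)\le\bar\kappa^2$,
and both $C_K$ and $\hat C_K$ are linear in $K$. For $0<r<1$, insert into Eq.~\eqref{eq:Jensen} the
estimate \eqref{eq:spectral} for $K=K^1,K^2,\bar K$. For $r=1$, insert into
Eq.~\eqref{eq:threeterm} the estimate \eqref{eq:spectral} for $K=K^1,K^2$, together with
\eqref{eq:Q} for $K=K^2$ and $g(x)=K^1_x\in\Hc_{K^1}$. For this $g$ we have $a=\kappa_1$,
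$VV^*=C_{K^1}$ and $\hat V\hat V^*=\hat C_{K^1}$. Either case uses three averages and yields
\[
|d_r(\hat C_{K^1},\hat C_{K^2})-d_r(C_{K^1},C_{K^2})|\le\Gamma_r\varepsilon/\gamma^2.
\]
Halving proves the centered case.

(iii) {\it The mean term}. Take $K=\bar K$, $\Ec=\R$, $g=\mu^1-\mu^2$ and $a=b$. The average
$\hat L$ for $\bar K$ was already counted in Part (ii). By $\gamma R_{C_K}=I-C_KR_{C_K}$, the mean
terms of $D$ and $\hat D$ are
\[
\frac1\gamma\Big(\int g^2\,d\nu-Q\Big)\qquad\text{and}\qquad
\frac1\gamma\Big(\frac1m\sum_jg(x_j)^2-\hat Q\Big).
\]
We use two more averages, those of $g(x)^2$ and $g(x)\bar K_x$. By Eq.~\eqref{eq:Q}, the mean
terms then differ by at most
$\frac{b^2}{\gamma}\big(1+(2+\theta)\bar\kappa^2/\gamma\big)\varepsilon$. Adding this to the bound
in Part (ii) and halving completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:paths}}]
Fix $\Xbf$. If $z\sim\Nc(0,A)$ in $\R^m$, then $\bE\|z\|^4=(\tr A)^2+2\hs{A}^2$, so that
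\[
\bE\hs{z\otimes z-A}^2=(\tr A)^2+\hs{A}^2\le2(\tr A)^2.
\]
The vectors $z^i_k/\sqrt m$, $1\le k\le N$, are independent with law $\Nc(0,\hat C_{K^i})$, and
$\tr\hat C_{K^i}\le\kappa_i^2$. Hence $\eta=\sum_{i=1}^2\hs{\tilde C_i-\hat C_{K^i}}$ satisfies
$\bE\eta\le\sigma\sqrt{2/N}$. By Markov's inequality, $\eta\le\sigma\sqrt{2/N}/\delta$ with
probability at least $1-\delta$. We also have $\hs{\hat C_{K^1}-\hat C_{K^2}}\le\sigma$ and
$\hs{\tilde C_1-\tilde C_2}\le\sigma+\eta$. On this event, Eq.~\eqref{eq:positive} gives
\[
|\tilde D-\hat D|\le\frac{(2\sigma+\eta)\eta}{4\gamma^2}
\le\frac{2\sigma^2}{\gamma^2\sqrt N\delta^2}.
\]
For the second claim, apply this bound conditionally on $\Xbf$ and combine it with
Theorem~\ref{thm:GP}, using $\delta/2$ in each.
\end{proof}

\end{document}
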